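# Terminal Covariance Constraints of Conservatism γ Need Worst-Case Size exp(Ω(n²/γ⁴)) in Affine-Feedback Stochastic MPC of Time-Varying Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control of a time-varying linear system with Gaussian noise can be kept feasible by bounding the terminal covariance by one fixed matrix. This work asks how much a richer terminal constraint can gain, under affine feedback, polytopic parameters, zero drift and bounded symmetric chance constraints. A terminal constraint has conservatism $\gamma$ if it works at $1/\gamma$ times the noise amplitude that an unrestricted invariant set tolerates. Its size is the order of a linear matrix inequality describing it, with auxiliary variables allowed.

For $n$ states and $2\le\gamma\le\sqrt n$, we show that size $\exp(\Omega(n^2/\gamma^4))$ is necessary in the worst case. Below this size the controller itself becomes infeasible, at any horizon, when the state weight is small relative to the input weight. The hard systems have a number of vertices polynomial in the excluded size. Conversely, a terminal set of size $\exp(O(n^2\gamma^{-4}\ln\gamma))$ always exists, provided it is enlarged online by one matrix. In the same sense, a single terminal covariance has worst-case conservatism exactly $\sqrt n$, and no fixed polynomial size improves this order.

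## 1 Introduction

Model predictive control (MPC) relies on terminal constraints to ensure that a finite-horizon plan can be continued. In stochastic MPC (SMPC) with Gaussian disturbances, these constraints restrict the predicted mean and covariance. For a time-varying system they must also account for every parameter value that may occur beyond the horizon. A useful terminal constraint should exclude few safe covariances, yet be small enough for online optimization.

Knaup and Tsiotras [1] established recursive feasibility of covariance steering SMPC for polytopic time-varying systems. Their covariance constraint is one linear matrix inequality (LMI), $\Sigma\preceq\Sigma_f$. Its order is the state dimension $n$, however many vertices the parameter polytope has. One could instead use several covariances, additional inequalities, or a lifted semidefinite description. The subject of this paper is how much more noise such refinements can accommodate.

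### 1.1 Literature Review

Single terminal covariances were used for time-invariant systems in [2,3]. The authors of [4] replace them by a finitely determined maximal admissible set, for a time-invariant system under a fixed terminal gain. Ellipsoidal bounds on the covariances of a switching system are computed in [5]. In [6], stable switched systems are shown to require arbitrarily complex Lyapunov functions in several standard families. We know of no earlier trade-off between the size of a terminal covariance constraint and the noise it tolerates.

The closest quantitative results are geometric. Barvinok [7] approximates any symmetric convex body in $\mathbb R^n$ within a factor $\gamma$ by a polytope with $\exp(O(n\gamma^{-2}\ln\gamma))$ vertices. Our upper bounds use his argument. Lower bounds for approximation by projections of polytopes are proved in [8]. Our counting step follows [10], and counting was used against semidefinite lifts in [9]. Our result for five vertices is an application of [11].

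The main contribution is a lower bound whose exponent is the *square* of the exponent $n/\gamma^2$ for convex bodies. A half-space chance constraint tests a covariance in only one direction. However, feedback with limited input variance can be made to test a trace over $r$ directions, and such tests distinguish $e^{r^2}$ covariances of rank $r$. This effect disappears when one constant gain suffices. Table 1 summarizes the results.

**Table 1.** Worst-case bounds for admissible terminal sets, as defined in Section 2. Here $2\le\gamma\le\sqrt n$, and $c,C>0$ are absolute constants.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Conservatism of one terminal covariance | $\sqrt n$ | $\sqrt n$ |
| Conservatism at size $n^\kappa$ | $c\sqrt n/\kappa$ | $\sqrt n$ |
| Log-size for conservatism $\gamma$ | $cn^2/\gamma^4$ | $C(n^2/\gamma^4)\ln\gamma$ |
| The same, if a constant gain suffices | $cn/\gamma^2$ | $C(n/\gamma^2)\ln\gamma$ |

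## 2 Problem Formulation

We take the system of [1] with zero drift and a noise level $\sigma\in(0,1]$:
$$
x_{k+1}=A_kx_k+B_ku_k+\sigma D_kw_k,\qquad x_0=0. \tag{1}
$$
Here $x_k\in\mathbb R^n$, and the $w_k$ are independent standard Gaussian vectors. The parameters $S_k=[A_k\ B_k\ D_k]$ form an arbitrary deterministic sequence in a polytope $\mathcal S$. At time $k$ the controller knows $S_k,\dots,S_{k+N-1}$.

The state constraints are finitely many pairs $\Pr(\pm\alpha^\top x\le\beta)\ge1-p$, with $\beta>0$ and $0<p<1/2$. The input constraints have the same form, and both constraint polytopes are bounded. Under the policy $u=\bar u+L(x-\mu)$ with $x\sim\mathcal N(\mu,\Sigma)$, the chance constraints imply
$$
a_i^\top\Sigma a_i\le1,\qquad b_j^\top L\Sigma L^\top b_j\le1\qquad\text{for all }i,j, \tag{2}
$$
where $a_i,b_j$ are the rescaled normals $\Phi^{-1}(1-p)\alpha/\beta$. They are equivalent to (2) when the means vanish. We say *box constraints* when (2) bounds the variance of every state and input coordinate by one.

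Let the stage cost be $x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$, and let the terminal mean set contain the origin. Setting all feedforward terms to zero preserves feasibility and lowers the cost, so the means remain zero. Write
$$
F_S(\Sigma,L)=(A+BL)\Sigma(A+BL)^\top+\sigma^2DD^\top .
$$
With a general terminal set, the problem of [1] becomes
$$
\begin{aligned}
\min_{L_k,\dots,L_{k+N-1}}\ &\sum_{t=k}^{k+N-1}\operatorname{tr}\big((Q+L_t^\top RL_t)\Sigma_{t|k}\big)\\
\text{subject to}\quad&\Sigma_{k|k}=\Sigma_k,\qquad \Sigma_{t+1|k}=F_{S_t}(\Sigma_{t|k},L_t),\\
&(\Sigma_{t|k},L_t)\text{ satisfies (2) for }k\le t<k+N,\\
&\Sigma_{k+N|k}\in\mathcal T_k .
\end{aligned}\tag{3}
$$
The first gain of a minimizer is applied. Our proofs need only that the applied plan is feasible, and that it costs no more than the zero-input plan whenever the latter is feasible. We use the static initialization of [1], namely $\Sigma_0=0$ and $\Sigma_{k+1}=\Sigma_{k+1|k}$. Thus $\Sigma_k$ is the true covariance of $x_k$.

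A scheme is *based on* $\mathcal T$ if $\mathcal T_0=\mathcal T$ and $\mathcal T_k\supseteq\mathcal T$ for all $k$. This includes the usual choice $\mathcal T_k\equiv\mathcal T$. The set $\mathcal T$ may depend on all problem data except the parameter sequence. The scheme *fails* if (3) is infeasible at some time $k\ge0$ for some parameter sequence.

The set $\mathcal T$ has *size* $m$ if
$$
\mathcal T=\{\Sigma\succeq0:\ \Lambda(\Sigma,\xi)\succeq0\text{ for some }\xi\},
$$
where $\Lambda$ is an affine map into the symmetric $m\times m$ matrices. Linear inequalities and multiple LMIs are included as diagonal blocks. We always take $m\ge n$, padding if necessary.

A nonempty set $\mathcal C$ of covariances is *invariant at level* $\sigma$ if every $\Sigma\in\mathcal C$ has a gain $L$ satisfying (2) and
$$
F_S(\Sigma,L)\in\mathcal C\qquad\text{for all }S\in\mathcal S. \tag{4}
$$
The system is *viable* if it has an invariant set at level $1$. It is *viable with a constant gain* if one $L$ serves all members of such a set.

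A terminal set is *admissible at level* $\sigma$ if
$$
0\in\mathcal C'\subseteq\mathcal T\subseteq\mathcal C''
$$
for two sets $\mathcal C',\mathcal C''$ that are invariant at that level. For a viable system, *conservatism* $\gamma$ means admissibility at level $1/\gamma$.

For affine policies, the conditions in [1, Section 3] make $\{\Sigma:0\preceq\Sigma\preceq\Sigma_f\}$ invariant, and hence admissible. Admissibility is a weaker requirement, so lower bounds for it also apply to those conditions.

Let $\operatorname{hull}\mathcal C$ denote the set of all $\Sigma\succeq0$ that are dominated by a member of $\overline{\operatorname{co}}\,\mathcal C$. The next lemma uses the standard projection onto state feedback; see, e.g., [12].

**Lemma 1.** *If $\mathcal C$ meets the definition of invariance with (4) required only at the vertices of $\mathcal S$, then $\operatorname{hull}\mathcal C$ is compact, convex and invariant.*

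**Proof.** Form the joint covariances $[I;L]\Sigma[I;L]^\top$ of the members of $\mathcal C$ with their gains. Let $\mathcal J$ be their closed convex hull, which is compact because the constraint polytopes are bounded. The state blocks $J_{xx}$ of its members fill $\overline{\operatorname{co}}\,\mathcal C$, so the hull is compact and convex.

Every $J\in\mathcal J$ obeys the variance bounds. At each vertex it also satisfies
$$
[A\ B]J[A\ B]^\top+\sigma^2DD^\top\in\overline{\operatorname{co}}\,\mathcal C .
$$
Given $0\preceq\Sigma\preceq J_{xx}$, take $L=J_{ux}J_{xx}^\dagger$. The Schur complement gives $[I;L]\Sigma[I;L]^\top\preceq J$. This proves (2), and it proves (4) for the hull at the vertices. Finally, $S\mapsto SXS^\top$ is matrix convex for $X\succeq0$, which extends (4) to all of $\mathcal S$. ∎

Admissibility suffices for recursive feasibility. The device is to add a continuation of the previous plan to the terminal set, in the spirit of [13].

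**Proposition 2.** *If $\mathcal T$ is admissible at level $\sigma$, then for every horizon and all weights some scheme based on $\mathcal T$ does not fail at that level. For $k\ge1$ it uses $\mathcal T_k=\operatorname{hull}(\mathcal T\cup\{\hat\Sigma_k\})$ with one matrix $\hat\Sigma_k$. If $\mathcal T$ is invariant and equals its hull, one may take $\mathcal T_k\equiv\mathcal T$.*

**Proof.** By Lemma 1, we may assume that $\mathcal C''$ equals its hull. The gains of $\mathcal C'$ give a feasible plan at time zero.

Suppose that the plan at time $k-1$ ends at $\Sigma'\in\mathcal C''$. Let $L'$ be the gain of $\Sigma'$ in $\mathcal C''$, and put $\hat\Sigma_k=F_{S_{k+N-1}}(\Sigma',L')$. The shifted plan followed by $L'$ is feasible at time $k$. Moreover, $\mathcal T_k\subseteq\mathcal C''$, so the induction continues. For the last claim, take $\mathcal C''=\mathcal T$. ∎

## 3 Lower Bounds for Recursive Feasibility

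The construction needs three lemmas. The first supplies many nearly orthogonal subspaces.

**Lemma 3.** *Let $0<\delta\le1$, and let $r,\nu$ be integers with $1\le r\le\nu\delta/16$. There are at least $e^{\nu\delta r/16}$ matrices $E_i\in\mathbb R^{\nu\times r}$ such that*
$$
E_i^\top E_i=I,\qquad \|E_j^\top E_i\|_F^2\le\delta r\quad(i\ne j). \tag{5}
$$

**Proof.** Let $\Gamma$ be a standard Gaussian $\nu\times r$ matrix, with polar decomposition $\Gamma=EW^{1/2}$ and $W=\Gamma^\top\Gamma$. By orthogonal invariance, $E$ and $W$ are independent, and $\mathbb EW^{1/2}=aI$ for some $a>0$. We have
$$
\mathbb E\operatorname{tr}W=\nu r,\qquad \mathbb E\operatorname{tr}W^2=\nu r(\nu+r+1)\le3\nu^2r .
$$
Hölder's inequality gives $\nu r\le(ar)^{2/3}(3\nu^2r)^{1/3}$, so $a^2\ge\nu/3$.

Fix $E_j$ with orthonormal columns. Since $\mathbb E[\Gamma\mid E]=aE$, Jensen's inequality yields
$$
\mathbb E\exp\Big(\frac\nu8\|E_j^\top E\|_F^2\Big)\le\mathbb E\exp\Big(\frac38\|E_j^\top\Gamma\|_F^2\Big)=2^{r^2}.
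$$
Hence
$$
\Pr(\|E_j^\top E\|_F^2>\delta r)\le2^{r^2}e^{-\nu\delta r/8}<e^{-\nu\delta r/16}.
$$
By the union bound, any family satisfying (5) with fewer than $e^{\nu\delta r/16}$ members can be extended. ∎

The second lemma shows that feedback can spread a bounded total variance evenly over the coordinates. We use Kashin's theorem [14]: there is an absolute constant $c_0\in(0,1]$ such that, for every $r$, some orthogonal $G\in\mathbb R^{r\times r}$ satisfies
$$
\|\xi\|_1+\|G^\top\xi\|_1\ge c_0\sqrt r\,\|\xi\|_2\qquad\text{for all }\xi\in\mathbb R^r. \tag{6}
$$

**Lemma 4.** *Let $y\in\mathbb R^r$ have covariance $Y$ with $\operatorname{tr}Y\le1$. There is a matrix $K$ such that every coordinate of $Ky$ and of $c_0\sqrt r\,y+GKy$ has variance at most one.*

**Proof.** Let $\mathcal H$ be the set of $r\times r$ matrices whose rows have Euclidean norm at most one. The support function of $\mathcal H+G\mathcal H$ at $X$ is the sum of the row norms of $X$ and of $G^\top X$. For a standard Gaussian vector $g$, this sum equals
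$$
\sqrt{\pi/2}\;\mathbb E\big(\|Xg\|_1+\|G^\top Xg\|_1\big)\ge c_0\sqrt r\sqrt{\pi/2}\;\mathbb E\|Xg\|_2\ge c_0\sqrt r\,\|X\|_F .
$$
The last step is Jensen's inequality, applied to the vector of absolute values of the entries of $Xg$.

Thus $\mathcal H+G\mathcal H$ contains the Frobenius ball of radius $c_0\sqrt r$. In particular, $c_0\sqrt r\,Y^{1/2}=H_1-GH_2$ for some $H_1,H_2\in\mathcal H$. Put $K=H_2(Y^{1/2})^\dagger$, and let $\Pi$ be the orthogonal projector onto the range of $Y$. Then
$$
KY^{1/2}=H_2\Pi,\qquad (c_0\sqrt r\,I+GK)Y^{1/2}=H_1\Pi ,
$$
and both matrices lie in $\mathcal H$. ∎

The third lemma limits what a small description can distinguish.

**Lemma 5.** *There is an absolute integer $C_1$ with the following property. Let $m\ge n$ and $M=C_1m^{10}$. For any $n\times n$ covariances $Z_1,\dots,Z_M$, some $\mathcal I\subseteq\{1,\dots,M\}$ differs from $\{i:Z_i\in\mathcal T\}$ for every $\mathcal T$ of size $m$.*

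**Proof.** Only the span of the coefficient matrices of $\xi$ matters, so $m^2$ auxiliary variables suffice. The map $\Lambda$ is then specified by a vector $\theta$ of $\ell\le3m^4$ real numbers. Membership of $Z_i$ is the statement
$$
\exists\,\xi,H:\quad\|\Lambda_\theta(Z_i,\xi)-HH^\top\|_F^2=0 .
$$
This is one quartic equation with $h\le2m^2$ quantified variables and $\ell$ free variables. By quantifier elimination [15], it is equivalent to a Boolean combination of sign conditions on $2^{O(h\ell)}$ polynomials in $\theta$, each of degree $2^{O(h)}$.

Any $s$ polynomials of degree at most $\Delta$ in $\ell$ variables realize at most $(O(s\Delta))^\ell$ sign patterns [16]. The number of attainable index sets is therefore at most
$$
\big(M\,2^{O(h\ell)}\big)^\ell=2^{O(m^4\ln M+m^{10})}.
$$
This is less than $2^M$ when $C_1$ is large enough. ∎

These lemmas combine to give the main result.

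**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $m\ge n\ge4$ and $\gamma\ge1$ satisfy one of these conditions:*

1. *$\ln m\le cn^2/\gamma^4$;*
2. *$\ln m\le cn/\gamma^2$;*
3. *$m\le n^\kappa$ and $\gamma\le c\sqrt n/\kappa$, for an integer $\kappa\ge1$.*

*Then there is a system (1) with $n$ states, at most $n$ inputs, box constraints and $O(m^{10})$ vertices for which the following hold.*

*(a) A fixed terminal set given by $O(m^{10})$ linear inequalities is invariant at level $1$ and keeps (3) feasible at all times. In cases 2 and 3 it is invariant with a constant gain.*

*(b) For every $\sigma\in[1/\gamma,1]$, every horizon $N$, and all weights with $4N\lambda_{\max}(Q)\le\lambda_{\min}(R)$, every scheme based on a set of size $m$ fails.*

*(c) No set of size $m$ is admissible at any level $\sigma\in[1/\gamma,1]$.*

**Proof.** *Step 1: the subspaces.* Put $\nu=\lfloor n/4\rfloor\ge n/8$, $\delta=(c_0/(5\gamma))^2$ and $M=C_1m^{10}$. We need $M$ matrices satisfying (5), with $r\le\nu$. When $c$ is small, each hypothesis forces $n/\gamma^2$ to be large.

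In case 1, take $r=\lfloor\nu\delta/16\rfloor$, which is at least an absolute multiple of $n/\gamma^2$. Lemma 3 gives at least $e^{r^2}\ge M$ matrices, for small $c$. In case 2, take $r=1$. The lemma gives at least $e^{\nu\delta/16}\ge M$ vectors.

In case 3, take $r=1$, a prime $q\in[\nu/4,\nu/2]$, and $t=20\kappa<q$. To each polynomial $P$ over $\mathbb F_q$ of degree at most $t$ with $P(0)=0$, assign the unit vector
$$
q^{-1/2}\big(e^{2\pi\mathrm iP(a)/q}\big)_{a\in\mathbb F_q}\in\mathbb C^q\cong\mathbb R^{2q}\subseteq\mathbb R^\nu .
$$
Weil's bound [17] states that $|\sum_a e^{2\pi\mathrm iP(a)/q}|\le(\deg P-1)\sqrt q$ when $1\le\deg P<q$. For small $c$, we therefore obtain $q^t\ge(n/32)^{20\kappa}\ge M$ vectors whose squared inner products are at most $t^2/q\le\delta$.

*Step 2: the system.* The state is $x=(s,z,y,e)$, with $s,z\in\mathbb R^\nu$ and $y,e\in\mathbb R^r$. We pad it to dimension $n$ with coordinates that are reset to zero at every step. The input is $u=(v,f)\in\mathbb R^\nu\times\mathbb R^r$.

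Let $Z_i$ be the covariance whose only nonzero block is $(Z_i)_{zz}=E_iE_i^\top$. Choose $\mathcal I$ by Lemma 5. With $G$ as in (6), define
$$
\begin{aligned}
s^+&=\sigma Uw,\\
z^+&=\lambda z+(1-\lambda)(s+v)+\sigma Vw,\\
y^+&=(\delta r)^{-1/2}U^\top z,\\
e^+&=c_0\sqrt r\,y+Gf .
\end{aligned}\tag{7}
$$
The system matrices are affine in $(\lambda,U,V)$. This parameter ranges over the convex hull of the following $M+2$ points:

| Name | $(\lambda,U,V)$ |
|---|---|
| hold | $(1,0,0)$ |
| transfer | $(0,0,0)$ |
| load $i$, for $i\in\mathcal I$ | $(0,0,E_i)$ |
| test $j$, for $j\notin\mathcal I$ | $(0,E_j,0)$ |

Noise from a load enters $z$ directly and cannot be prevented. Noise from a test enters $s$, and the input can cancel it on its way to $z$.

*Step 3: proof of (a).* Let $\mathcal C$ consist of the covariances with all diagonal entries at most one and
$$
\operatorname{tr}\Sigma_{yy}\le1,\qquad \operatorname{tr}(E_j^\top\Sigma_{zz}E_j)\le\delta r\quad(j\notin\mathcal I). \tag{8}
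$$
Given $\Sigma\in\mathcal C$, apply $v=-s$ and $f=Ky$, with $K$ from Lemma 4. The input constraints hold. At every vertex, with $\sigma=1$:

- The covariance of $s^+$ is zero or an orthogonal projector.
- The covariance of $z^+$ is $\Sigma_{zz}$, zero, or $E_iE_i^\top$ with $i\in\mathcal I$. Each has diagonal entries at most one and obeys the second bound in (8), the last by (5).
- The covariance of $y^+$ has trace at most one, by (8).
- Each coordinate of $e^+$ has variance at most one, by Lemma 4.

The successor thus lies in $\mathcal C$. Since $\mathcal C$ equals its hull, Lemma 1 and Proposition 2 give (a). If $r=1$, then $K=0$ always works, so the gain is constant.

*Step 4: proof of (b).* Let $\mathcal T$ have size $m$. Then $\sigma^{-2}\mathcal T$ also has size $m$. By the choice of $\mathcal I$, one of two cases occurs.

First, suppose that $\sigma^2Z_i\notin\mathcal T$ for some $i\in\mathcal I$. Take $N-1$ holds followed by load $i$. The terminal covariance of every plan at time zero is $\sigma^2Z_i$, so (3) is infeasible.

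Second, suppose that $\sigma^2Z_j\in\mathcal T$ for some $j\notin\mathcal I$. Take test $j$ at time $0$, transfer at time $1$, hold at times $2,\dots,N$, and test $j$ at time $N+1$. Continue the sequence arbitrarily. Assume that (3) is feasible at all times up to $N+3$, and write $\|\zeta\|_{L^2}=(\mathbb E\|\zeta\|_2^2)^{1/2}$.

We have $x_1=(\sigma E_jw_0,0,0,0)$. At time $1$, the zero-input plan moves this noise into $z$ and keeps it there. That plan satisfies (2) and ends at $\sigma^2Z_j\in\mathcal T_1$. Its cost is at most $N\lambda_{\max}(Q)\sigma^2r$. The applied plan costs no more, so
$$
\|v_1\|_{L^2}\le\tfrac12\sigma\sqrt r .
$$
No input affects $z$ during a hold. Hence $z_{N+1}=\sigma E_jw_0+v_1$, and
$$
\|E_j^\top z_{N+1}\|_{L^2}\ge\tfrac12\sigma\sqrt r .
$$
By (7),
$$
e_{N+3}-Gf_{N+2}=c_0\delta^{-1/2}E_j^\top z_{N+1}=5\gamma\,E_j^\top z_{N+1}.
$$
The right side has $L^2$ norm at least $\frac52\sqrt r$. Feasibility at times $N+2$ and $N+3$ bounds the $L^2$ norm of the left side by $2\sqrt r$. This contradiction proves (b).

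Finally, (c) follows from (b) with $Q=0$ and Proposition 2. ∎

**Remark 7.** The systems (7) are within the scope of the design in [1, Section 4]. With $v=-s$ and $f=0$, its covariance LMI has the positive definite solution
$$
\operatorname{blkdiag}\big(I,\ I,\ (\delta r)^{-1}I,\ c_0^2\delta^{-1}I\big),
$$
extended by the identity on the padding. The condition on the weights holds at every horizon when $Q=0$. It also holds for the values $Q=I$, $R=100$ and $N=4$ used in the example of [1].

### 3.1 Systems with Five Vertices

The systems in Theorem 6 have more vertices than the size they exclude. A superpolynomial bound on admissible sets persists when the number of vertices is fixed. We use three known results.

**(F1)** [18,19] For every $\varepsilon>0$ and even $d\ge6$, there are $q$ and a homogeneous multilinear cubic $g$ with $|g|\le\varepsilon$ on $\{\pm1\}^q$, for which the following holds. Some linear functional $\tilde{\mathbb E}$ on the functions of degree at most $d$ on this cube satisfies $\tilde{\mathbb E}1=\tilde{\mathbb E}g=1$, and $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le d/2$. This is the sum-of-squares gap for random 3XOR.

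**(F2)** [11] Let $d$ be even, and suppose that $\psi\ge0$ on $\{\pm1\}^q$ is not a sum of squares of functions of degree at most $d/2$. Consider the matrix $\psi(\xi_T)$, indexed by the $q$-subsets $T\subseteq\{1,\dots,\nu\}$ and by $\xi\in\{\pm1\}^\nu$. For $\nu\ge2q$, its positive semidefinite rank is at least $c_\psi(\nu/\ln\nu)^{d/4}$, with $c_\psi>0$.

**(F3)** [20] Let a set be a projection of the solution set of an LMI of order $m'$. The matrix of values of affine functions that are nonnegative on the set, taken at points of the set, has positive semidefinite rank at most $m'+1$.

**Theorem 8.** *Fix $\gamma\ge1$ and an integer $\kappa\ge1$. For all sufficiently large $n$, there is a viable system with $n$ states, five vertices and box constraints for which no set of size $n^\kappa$ is admissible at any level $\sigma\in[1/\gamma,1]$.*

**Proof.** Apply (F1) with $\varepsilon=1/(2\gamma)$ and $d=12\kappa+4$. The function $\psi=1-4g^2$ is nonnegative. Since $\tilde{\mathbb E}(g-1)^2\ge0$, we have $\tilde{\mathbb E}\psi\le-3$, so (F2) applies to $\psi$.

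Put $\nu=\lfloor n^{1/3}\rfloor$, and let $\phi(\xi)$ list the multilinear cubic monomials of $\xi\in\{\pm1\}^\nu$. Define $g_T$ by $g_T^\top\phi(\xi)=g(\xi_T)$. The state is $(z,y)\in\mathbb R^{\binom\nu3}\times\mathbb R$, padded to dimension $n$, and $B=0$. The vertices are as follows.

- One vertex sets $(z^+,y^+)=(\sigma\phi(\mathbf 1)w,\,0)$.
- Three vertices set $(z^+,y^+)=(Pz,\,0)$. Here $P$ is induced by a sign change of $\xi_1$, the transposition $(1\,2)$, or the cycle $(1\,2\cdots\nu)$. These generate all signed permutations.
- One vertex sets $(z^+,y^+)=(0,\,2\gamma g_{\{1,\dots,q\}}^\top z)$.

Consider the covariances with diagonal entries at most one whose block $\Sigma_{zz}$ is zero or equals some $\phi(\xi)\phi(\xi)^\top$. Every vertex preserves this set at level $1$, because $2\gamma|g|\le1$. The system is viable by Lemma 1.

Let $\mathcal T$ have size $m$ and be admissible at a level $\sigma\ge1/\gamma$. Its inner invariant set contains every covariance reachable from zero. In particular, for every $\xi$, it contains the covariance whose only nonzero block is $\sigma^2\phi(\xi)\phi(\xi)^\top$.

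On the outer invariant set, a permutation followed by the last vertex shows that $4\gamma^2g_T^\top\Sigma_{zz}g_T\le1$ for every $T$. The affine functions $1-4\sigma^{-2}g_T^\top\Sigma_{zz}g_T$ are therefore nonnegative on $\mathcal T$. Their values at the preceding points are $\psi(\xi_T)$.

Adding the block $\Sigma\succeq0$ to the LMI and using (F2) and (F3), we obtain
$$
m+n+1\ge c_\psi(\nu/\ln\nu)^{3\kappa+1}.
$$
This excludes $m\le n^\kappa$ for large $n$. ∎

## 4 Terminal Constraint Design

We next show that Theorem 6 is nearly tight. Part (a) of the following lemma is the Kiefer–Wolfowitz argument [21]. Part (b) is Barvinok's tensor power argument [7].

**Lemma 9.** *(a) Every nonempty compact convex set of positive semidefinite $d\times d$ matrices contains a matrix $\bar X$ such that $X\preceq d\bar X$ for all its members $X$.*

*(b) Let $\mathcal K\subset\mathbb R^d$ be nonempty and compact, let $\tau\ge2$, and put $h=\lceil9d/\tau^2\rceil$. There are at most $\tau^{4h}+1$ points $x_j\in\mathcal K$ such that $\max_{\mathcal K}|\ell|\le\tau\max_j|\ell(x_j)|$ for every linear functional $\ell$.*

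**Proof.** (a) Restrict to the sum of the ranges of the matrices. By convexity, some member is positive definite there. Let $\bar X$ maximize the determinant. First-order optimality gives $\operatorname{tr}(\bar X^{-1}X)\le d$, and hence $X\preceq d\bar X$.

(b) Let $\phi(x)$ list the monomials of degree $h$. Their number satisfies
$$
d_h=\binom{d+h-1}{h}\le\big(e(1+d/h)\big)^h\le\tau^{2h}.
$$
Apply (a) to $\operatorname{co}\{\phi(x)\phi(x)^\top:x\in\mathcal K\}$. By Carathéodory's theorem, $\bar X$ is a convex combination of at most $d_h^2+1$ matrices $\phi(x_j)\phi(x_j)^\top$. Since $\ell(x)^h$ is linear in $\phi(x)$, it follows that $\ell(x)^{2h}\le d_h\max_j\ell(x_j)^{2h}$ on $\mathcal K$. ∎

**Theorem 10.** *Let system (1) be viable. There is an absolute constant $C$ such that the following hold.*

*(a) Some set $\{\Sigma:0\preceq\Sigma\preceq\Sigma_f\}$ is admissible at level $1/\sqrt n$. If only $D_k$ varies, this set can be chosen invariant at that level, with a constant gain.*

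*(b) For $2\le\gamma\le\sqrt n$, some set*
$$
\mathcal T=\Big\{\Sigma\succeq0:\ \Sigma\preceq\sum_j\theta_j\Sigma_j\ \text{ for some }\theta\ge0\text{ with }\sum_j\theta_j\le1\Big\} \tag{9}
$$
*of size at most $\exp(Cn^2\gamma^{-4}\ln\gamma)$ is admissible at level $1/\gamma$.*

*(c) If the system is viable with a constant gain and $2\le\gamma\le\sqrt n$, some set of size at most $\exp(Cn\gamma^{-2}\ln\gamma)$ is admissible at level $1/\gamma$.*

**Proof.** Let $\mathcal C$ be invariant at level $1$ and equal to its hull. Then both $\sigma^2\mathcal C$ and $\mathcal C$ are invariant at any level $\sigma\le1$. It therefore suffices to arrange
$$
\sigma^2\mathcal C\subseteq\mathcal T\subseteq\mathcal C. \tag{10}
$$

(a) Lemma 9(a), applied to $\mathcal C$, gives (10) with $\sigma^2=1/n$.

Now suppose that $A$ and $B$ are constant. Apply Lemma 9(a) to the convex hull of the vertex matrices $DD^\top$, obtaining $\bar W$. By convexity, the gains of $\mathcal C$ also keep the covariance in $\mathcal C$ when the noise covariance is $\bar W$. Average the joint state and input covariances along such a trajectory, and take a limit point $J$ of the averages. It obeys the variance bounds, and
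$$
J_{xx}=[A\ B]J[A\ B]^\top+\bar W .
$$
Put $\Sigma_f=J_{xx}$ and $L=J_{ux}J_{xx}^\dagger$. Then (2) holds, and
$$
(A+BL)\Sigma_f(A+BL)^\top+DD^\top/n\preceq\Sigma_f
$$
at every vertex. Matrix convexity extends this inequality to $\mathcal S$.

(b) Apply Lemma 9(b) to $\mathcal C$, with $d=n(n+1)/2$ and $\tau=\gamma^2$. Use the resulting points as the $\Sigma_j$ in (9). Then $\mathcal T\subseteq\mathcal C$.

Suppose that $\Sigma\in\mathcal C$ and $\Sigma/\tau\notin\mathcal T$. Separate $\Sigma/\tau$ from the closed convex set $\operatorname{co}\{\Sigma_j\}-\{X:X\succeq0\}$. The separating matrix $P$ must be positive semidefinite, so
$$
\operatorname{tr}(P\Sigma)>\tau\max_j\operatorname{tr}(P\Sigma_j)=\tau\max_j|\operatorname{tr}(P\Sigma_j)|.
$$
This contradicts the choice of the points, and (10) follows with $\sigma=1/\gamma$.

The size is at most $n+\gamma^{8h}+2$, with $h\le10n^2/\gamma^4$. The additive terms are absorbed in $C$, because $n^2\gamma^{-4}\ln\gamma\ge\frac12\ln n$ in the stated range.

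(c) Take for $\mathcal C$ the set of all covariances from which the constant gain satisfies (2) forever, for all parameter sequences, at level $1$. This set is invariant and equals its hull. Each future constraint has the form $g^\top\Sigma g\le b$ with $b\ge0$.

Let $\mathcal K$ be the intersection of the corresponding slabs $|g^\top x|\le\sqrt b$. It is compact, convex and symmetric. Moreover, $\Sigma\in\mathcal C$ exactly when the ellipsoid $\mathcal E_\Sigma=\{\Sigma^{1/2}\zeta:\|\zeta\|_2\le1\}$ lies in $\mathcal K$.

Apply Lemma 9(b) with $\tau=\gamma$ to the polar of $\mathcal K$ within $\mathcal V=\operatorname{span}\mathcal K$. The resulting vectors $g_j$ define a polytope
$$
\mathcal P=\{x\in\mathcal V:|g_j^\top x|\le1/\gamma\text{ for all }j\},\qquad \mathcal K/\gamma\subseteq\mathcal P\subseteq\mathcal K .
$$
Hence $\mathcal T=\{\Sigma\succeq0:\mathcal E_\Sigma\subseteq\mathcal P\}$ satisfies (10) with $\sigma=1/\gamma$. It is given by $g_j^\top\Sigma g_j\le\gamma^{-2}$ and $\operatorname{tr}(\Pi_{\mathcal V^\perp}\Sigma)\le0$. These are at most $\gamma^{4h}+2$ inequalities, with $h\le10n/\gamma^2$. Padding to size $n$ is absorbed as in (b). ∎

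Let $m^*(n,\gamma)$ be the least size at which every viable system with $n$ states has a terminal set admissible at level $1/\gamma$.

**Corollary 11.** *For $2\le\gamma\le\sqrt n$,*
$$
c\,\frac{n^2}{\gamma^4}\le\ln m^*(n,\gamma)\le C\,\frac{n^2}{\gamma^4}\ln\gamma .
$$
*For systems viable with a constant gain, the same bounds hold with $n/\gamma^2$ in place of $n^2/\gamma^4$. In particular, any fixed conservatism $\gamma\ge2$ requires worst-case size $e^{\Theta(n^2)}$ in general, and $e^{\Theta(n)}$ in the constant-gain class.*

**Proof.** Combine cases 1 and 2 of Theorem 6 with parts (b) and (c) of Theorem 10. ∎

**Remark 12.** For the sets (9), the update in Proposition 2 adds one matrix to the list $\{\Sigma_j\}$. Theorem 6(b) permits such updates, so the lower and upper bounds concern the same class of schemes. Theorem 10 is an existence result. It does not bound the work needed to find the terminal set or the continuation gain.

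## 5 Example

The factor $\sqrt n$ in Theorem 10(a) is exact in every dimension. Let $A=0$ and $B=0$, let the noise be scalar, and let $D_k$ range over the convex hull of the coordinate vectors $\mathbf e_1,\dots,\mathbf e_n$. Impose
$$
\Pr\big(\epsilon^\top x_k\le\Phi^{-1}(1-p)\big)\ge1-p\qquad\text{for all }\epsilon\in\{\pm1\}^n .
$$
The variance constraints are $\epsilon^\top\Sigma\epsilon\le1$. By Lemma 1, the set
$$
\operatorname{hull}\{\mathbf e_i\mathbf e_i^\top\}=\Big\{\Sigma\succeq0:\ \Sigma\preceq\operatorname{diag}(\theta)\text{ for some }\theta\text{ with }\sum_i\theta_i\le1\Big\}
$$
is invariant at level $1$.

Suppose that $\{\Sigma:0\preceq\Sigma\preceq\Sigma_f\}$ is admissible at level $\sigma$. It contains every $\sigma^2\mathbf e_i\mathbf e_i^\top$, so $\operatorname{tr}\Sigma_f\ge n\sigma^2$. Averaging $\epsilon^\top\Sigma_f\epsilon\le1$ over all sign vectors gives $\operatorname{tr}\Sigma_f\le1$. Thus $\sigma\le1/\sqrt n$.

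In this example, increasing the size from $n$ to $n+1$ removes the entire loss. Richer terminal constraints can therefore be valuable for a particular system, although Theorem 6 rules out such a gain for all systems.

## 6 Conclusion

For affine-feedback SMPC of drift-free polytopic systems with bounded symmetric chance constraints, we have determined the worst-case size of a terminal covariance constraint of conservatism $\gamma\in[2,\sqrt n]$. Its logarithm is of order $n^2/\gamma^4$, up to a factor $\ln\gamma$. The single LMI of [1], with a suitable $\Sigma_f$ and a one-matrix online update, attains conservatism $\sqrt n$. This order is optimal among terminal sets of any fixed polynomial size.

The factor $\ln\gamma$ remains open, as does the exact rate for a bounded number of vertices. The lower bounds use singular noise and parameter values without damping. They do not cover nonlinear policies, or terminal sets chosen entirely from the previewed parameters.
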